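\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Ocut}{\Omega_{\mathrm{cut}}}
\newcommand{\Osub}{\Omega_{\mathrm{sub}}}
\newcommand{\Acut}{\A_{\mathrm{cut}}}
\newcommand{\Asub}{\A_{\mathrm{sub}}}
\newcommand{\rough}{|u|_{\widetilde{W}_\infty^{1+p}(\Omega)}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Error Bound for the\\
Discretely-Discontinuous Galerkin Coarse Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the energy error bound of Edwards and Bridson
for coarse grids made of polynomials restricted to subdomains.
The setting is theirs: an elliptic problem of order $2q$, conforming nodal
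finite elements on a regular mesh, regular subdomains, and a solution that is
smooth within each subdomain.
For every polynomial degree and every $q\ge1$, the bound follows from a Taylor
polynomial on each subdomain and the fact that the fine basis functions sum to one.
No finite element approximation theorem or stability of least-squares fitting is needed.
The same argument applies directly to finite difference matrices, under explicit
conditions on their rows and on the number of nodes near subdomain boundaries.
\end{abstract}

\section{Introduction}

Two-level domain decomposition solvers for a symmetric positive definite (SPD)
system $\A\vu=\vf$ rely on a small coarse problem to carry information across the domain.
The Discretely-Discontinuous Galerkin (DDG) coarse grid of Edwards and
Bridson \cite{EB} is particularly easy to build.
The unknowns are divided into subdomains of size $H$, and the coarse vectors are those
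that agree with a polynomial of degree at most $p$ on each subdomain.

The main theorem of \cite{EB} controls the accuracy of this space despite its jumps.
Take an elliptic problem of order $2q$, conforming nodal finite elements on a regular
mesh of size $h$, and regular subdomains.
If $\vu$ samples a function $u$ that is smooth in each subdomain, then the
Galerkin coarse solution $\R_0\T\vu_0$ satisfies
\begin{equation}\label{eq:EB}
\|\R_0\T\vu_0-\vu\|_\A\le c\,H^{1+p-q}\bigl(1+[H/h]^{q-1/2}\bigr)\rough .
\end{equation}

The original proof obtains the two terms separately.
The first comes from a high-order Sobolev estimate inside the subdomains,
and the second from a thin layer around their boundaries.
For $h\le H$, however, the second term is always at least as large as the first,
so the interior estimate is much sharper than the theorem requires.
It is enough to improve the trivial pointwise bound by one factor of $h/H$ in the interior.
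That factor comes from subtracting a constant, whatever the values of $p$ and $q$.
This observation gives the full bound \eqref{eq:EB} in a few lines.

\section{Related Work}

The coarse space with $p=0$ goes back to Nicolaides \cite{Nic}.
Van\v{e}k et al.\ \cite{VMB} use low-degree polynomials in aggregation for
elasticity and fourth-order problems.
Sala \cite{Sala} gives condition number bounds for aggregation in domain decomposition.

The closest work is the proof in \cite{EB}, which is the only earlier proof of
\eqref{eq:EB} that we know.
We keep its use of Galerkin optimality and of a boundary layer with volume $O(h/H)$.
Such layers also appear in the analysis of small overlap by Dryja and Widlund \cite{DW}.
Subtracting a local approximant under a partition of unity is likewise a standard
device; see Melenk and Babu\v{s}ka \cite{MB}.
Our contribution is to show that subtracting a constant replaces all of the
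finite element approximation theory in the proof of \eqref{eq:EB}.

Piecewise polynomial spaces have since appeared in other preconditioners.
Klockiewicz and Darve \cite{KD} preserve them in hierarchical factorizations.
For the Poisson problem, Polverino et al.\ \cite{PFH} bound the two-level convergence
rate with a coarse space much like DDG, and Badia and Manyer \cite{BM} bound the
condition number with a discontinuous auxiliary space.
Those results concern the convergence of an iteration, while \eqref{eq:EB}
concerns the accuracy of one coarse solve.

\section{Preliminaries}\label{sec:prelim}

Fix a bounded open set $\Omega\subset\mathbb{R}^d$ and integers $p\ge0$ and $q\ge1$.
We write $\mu$ for volume and $B(x,h)$ for the closed ball of radius $h$ about $x$.
The letter $c$ denotes constants depending only on $\Omega$, $p$, $q$ and the
constants in our assumptions.
Throughout, $h\le cH$ and $H\le c$.

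\paragraph{Subdomains.}
The subdomains $\Omega_k$ are finitely many disjoint open subsets of $\Omega$
that cover it up to a null set.
Define the open set
\[
\Osub=\{x: B(x,h)\subset\Omega_k\text{ for some }k\},
\]
and let $\Ocut=\Omega\setminus\Osub$. We use two properties.
\begin{itemize}
\item[(S1)] Any two points of $\Omega_k$ are joined by a polygonal path in $\Omega_k$
of length at most $cH$.
\item[(S2)] $\mu(\Ocut)\le c\,h/H$.
\end{itemize}
Both follow from the usual mesh regularity \cite{BS} that \cite{EB} asks of the
subdomains: each has diameter at most $H$ and is star-shaped with respect to a ball
of radius $\rho\ge H/c$.
For (S1), go through the center $z$ of that ball.
For (S2), put $t=2h/\rho$; there is nothing to prove if $t\ge1$.
Otherwise, star-shapedness places the open ball of radius $2h$ about each point of
$(1-t)\Omega_k+tz$ inside $\Omega_k$.
This shrunken copy of $\Omega_k$ thus lies in $\Osub$, and it has volume at least
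$(1-dt)\mu(\Omega_k)$. Summing over $k$ gives $\mu(\Ocut)\le dt\,\mu(\Omega)$.

\paragraph{The solution.}
The unknowns sit at nodes $x_1,\dots,x_n$, with Dirichlet nodes eliminated.
Each node is assigned to one subdomain whose closure contains it.
On each $\Omega_k$, the function $u$ is $C^{1+p}$ and extends continuously to the closure.
We set $\vu_j=u(x_j)$, taking the value from the assigned subdomain, and assume that
\[
\rough=\max_k\ \max_{|\alpha|=1+p}\ \sup_{\Omega_k}|D^\alpha u|
\]
is finite.

\paragraph{Finite elements.}
The nodal basis functions $\phi_j\in W^q_\infty(\Omega)$ and the matrix $\A$
have the following properties.
\begin{itemize}
\item[(F1)] $\phi_j$ vanishes outside $B(x_j,h)$, and
$\sum_j|D^\alpha\phi_j|\le c\,h^{-q}$ almost everywhere for $|\alpha|\le q$.
\item[(F2)] $\sum_j\phi_j=1$ on $\Osub$.
\item[(F3)] $\A_{ij}=a(\phi_i,\phi_j)$ for a symmetric bilinear form with
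$a(w,w)\le c\|w\|^2_{W^q_2(\Omega)}$.
\end{itemize}
These hold in the setting of \cite{EB}.
On a regular quasi-uniform mesh, boundedly many basis functions meet each element,
and scaling from the reference element gives $|D^\alpha\phi_j|\le ch^{-|\alpha|}$.
This is (F1), after multiplying $h$ by a constant if the supports are wider than one
layer of elements.
Property (F2) holds because nodal interpolation reproduces constants and the
eliminated basis functions do not reach $\Osub$.
Property (F3) is the continuity assumption of \cite{EB}.

\section{The Coarse Grid}

A vector is \emph{coarse} if, on the nodes of each subdomain, it agrees with a
polynomial of degree at most $p$.
Let the rows of $\R_0$ be any basis of the coarse vectors.
With $\A$ SPD and $\vf=\A\vu$, the coarse problem is
$\R_0\A\R_0\T\vu_0=\R_0\vf$.
It says that $\R_0\T\vu_0-\vu$ is $\A$-orthogonal to every coarse vector.
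Therefore, in the norm $\|\mathbf{w}\|_\A=(\mathbf{w}\T\A\mathbf{w})^{1/2}$,
\begin{equation}\label{eq:opt}
\|\R_0\T\vu_0-\vu\|_\A\le\|\vu-\vv\|_\A\qquad\text{for every coarse }\vv .
\end{equation}

\section{Coarse Grid Analysis}

We prove the following statement, which implies \eqref{eq:EB}.

\begin{theorem}\label{thm:fem}
In the setting of Section~\ref{sec:prelim}, let $\A$ be SPD and assume
(S1), (S2) and (F1)--(F3). Then
\begin{equation}\label{eq:main}
\|\R_0\T\vu_0-\vu\|_\A\le c\,H^{1+p-q}\,[H/h]^{q-1/2}\,\rough .
\end{equation}
\end{theorem}

Section~\ref{sec:geo} contains the whole proof.
Section~\ref{sec:alg} adapts it to matrices that need not come from finite elements.

\subsection{Error Bound Using Geometric Properties}\label{sec:geo}

Put $\eps=H^{1+p}\rough$.
On each $\Omega_k$, let $v$ be the degree $p$ Taylor polynomial of $u$ at some
point of $\Omega_k$, and let $e=u-v$.
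The nodal values of $v$ form a coarse vector $\vv$; write $\ve=\vu-\vv$.

The derivatives of $e$ of order $1+p$ are those of $u$, and all lower ones vanish at
the expansion point.
Integrating along the paths in (S1) lowers the order by one at the cost of a factor $cH$,
so $|D^\beta e|\le c\eps H^{-|\beta|}$ in $\Omega_k$ for $|\beta|\le 1+p$.
The cases $|\beta|=0$ and $|\beta|=1$ give
\begin{align}
|\ve_j|&\le c\eps &&\text{for every }j,\label{eq:size}\\
|\ve_j-e(x)|&\le c\eps\,[h/H] &&\text{if }x\in\Osub\text{ and }x_j\in B(x,h),\label{eq:diff}
\end{align}
since in the second case the segment from $x$ to $x_j$ lies inside one subdomain.

Now let $e_h=\sum_j\ve_j\phi_j$ and $|\alpha|\le q$.
By \eqref{eq:size} and (F1),
\begin{equation}\label{eq:cut}
|D^\alpha e_h|\le c\eps h^{-q}\qquad\text{almost everywhere in }\Omega .
\end{equation}
At almost every $x\in\Osub$, (F2) lets us subtract the number $e(x)$ from all the
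coefficients:
\[
D^\alpha e_h(x)=\sum_j\bigl(\ve_j-e(x)\bigr)D^\alpha\phi_j(x)+e(x)\,D^\alpha 1 .
\]
Only nodes in $B(x,h)$ contribute to the sum, so \eqref{eq:diff} and (F1) bound it
by $c\eps h^{-q}[h/H]$.
The last term is at most $c\eps$, which obeys the same bound because $Hh^{q-1}\le c$.
Hence
\begin{equation}\label{eq:sub}
|D^\alpha e_h|\le c\eps h^{-q}[h/H]\qquad\text{almost everywhere in }\Osub .
\end{equation}
It remains to integrate:
\begin{align*}
&\|\R_0\T\vu_0-\vu\|_\A^2\\
&\quad\le\ve\T\A\ve=a(e_h,e_h)
  &&\text{optimality \eqref{eq:opt}}\\
&\quad\le c\sum_{|\alpha|\le q}\int_\Omega|D^\alpha e_h|^2
  &&\text{continuity (F3)}\\
&\quad\le c\eps^2h^{-2q}\bigl(\mu(\Ocut)+[h/H]^2\mu(\Osub)\bigr)
  &&\text{\eqref{eq:cut} and \eqref{eq:sub}}\\
&\quad\le c\eps^2h^{-2q}[h/H]
  &&\text{(S2) and }h\le cH.
\end{align*}
Taking square roots and substituting the value of $\eps$ gives \eqref{eq:main}.\qed

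\subsection{Error Bound Using Algebraic Properties}\label{sec:alg}

The same subtraction can be made in a row of the matrix.
We scale $\A$ like a stiffness matrix, so a finite difference operator
should be multiplied by $h^d$.

\begin{theorem}\label{thm:alg}
Take the subdomains, nodes and function $u$ as in Section~\ref{sec:prelim},
and assume (S1). Let $\A$ be an SPD matrix, and suppose that
\begin{itemize}
\item[(M1)] $n\le ch^{-d}$, and at most $c[h/H]h^{-d}$ nodes lie outside $\Osub$;
\item[(M2)] $\A_{ij}=0$ if $|x_i-x_j|>h$, and $\sum_j|\A_{ij}|\le ch^{d-2q}$ for every $i$;
\item[(M3)] $\bigl|\sum_j\A_{ij}\bigr|\le ch^{d-2q+1}$ whenever $x_i\in\Osub$.
\end{itemize}
Then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Take $\ve$ as above; \eqref{eq:size} and \eqref{eq:diff} required only (S1).
Every row satisfies $|(\A\ve)_i|\le c\eps h^{d-2q}$.
If $x_i\in\Osub$, then \eqref{eq:size}, \eqref{eq:diff}, (M2), (M3) and $H\le c$ give
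\[
|(\A\ve)_i|=\Bigl|\sum_j\A_{ij}(\ve_j-\ve_i)+\ve_i\sum_j\A_{ij}\Bigr|
\le c\eps h^{d-2q}[h/H].
\]
By (M1), each of the two kinds of row contributes at most $c\eps h^{-2q}[h/H]$
to $\|\A\ve\|_1$. Thus
$\ve\T\A\ve\le\|\ve\|_\infty\|\A\ve\|_1\le c\eps^2h^{-2q}[h/H]$,
and \eqref{eq:opt} finishes the proof.
\end{proof}

The 7-point Laplacian ($q=1$) and the 13-point biharmonic stencil ($q=2$) used in
\cite{EB} satisfy (M2) and (M3), with $h$ the stencil radius and interior row sums
equal to zero.

The algebraic statement in \cite{EB} is different, since it takes the approximation
estimates as hypotheses. For completeness we record its short deduction,
which is due to those authors.
It assumes a positive semidefinite splitting $\A=\Asub+\Acut$, where $\Acut$ is supported on
$m\le c[h/H]h^{-d}$ indices and $\|\Acut\|_2\le ch^{-2q}$.
It also assumes that the difference $\ve$ between $\vu$ and its $\ell_2$ projection
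onto the coarse space satisfies $|\ve|_{\Asub}\le cH^{1+p-q}\|\vu\|_2$ and
$\|\ve\|_\infty\le cH^{1+p}\|\vu\|_\infty\le cH^{1+p}h^{d/2}\|\vu\|_2$.
Substituting these into
\[
\|\ve\|_\A^2\le|\ve|_{\Asub}^2+m\,\|\Acut\|_2\,\|\ve\|_\infty^2
\]
and using \eqref{eq:opt} gives \eqref{eq:EB} with $\|\vu\|_2$ in place of the seminorm.
Theorem~\ref{thm:alg} needs no approximation hypothesis of this kind.

\section{Discussion}

The proof in \cite{EB} compares $\vu$ with its least-squares fit on each subdomain.
It assumes that the nodes are placed well enough for this fit to approximate $u$,
and that $h$ is small enough to compare the Sobolev norms of a function and its interpolant.
It then splits the bilinear form and applies a polynomial approximation theorem in two norms,
an inverse inequality, and the stability of interpolation.
Section~\ref{sec:geo} replaces these steps with the two pointwise bounds
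\eqref{eq:cut} and \eqref{eq:sub}, and neither assumption is needed.
It also does not require $u$ to be continuous across subdomain boundaries.

Two extensions of Theorem~\ref{thm:fem} are immediate.
For systems such as elasticity, with polynomials of degree $p$ in each component,
we apply \eqref{eq:cut} and \eqref{eq:sub} to each component before using (F3).

The second concerns elements with derivative unknowns, which are common when $q=2$.
Suppose some unknowns are $h^{|\beta|}D^\beta u(x_j)$ with $1\le|\beta|\le1+p$,
these derivatives existing as limits from the assigned subdomain.
Form the coarse vectors by applying the same functionals to polynomials.
Assume (F1) for the basis dual to these scaled unknowns, and (F2) for the basis
functions of the point values alone.
The derivative entries of $\ve$ are then at most
$c\eps[h/H]^{|\beta|}\le c\eps[h/H]$.
Their contribution to $D^\alpha e_h$ already satisfies the bound in \eqref{eq:sub}
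throughout $\Omega$, so \eqref{eq:main} holds unchanged.

Like \eqref{eq:EB}, these results bound the error of the coarse solution for piecewise
smooth data. They do not give the condition number of the two-level preconditioner.

\section{Conclusion}

For regular subdomains, conforming nodal elements on a regular mesh, and piecewise
smooth solutions, the DDG error bound comes from three elementary facts.
The Taylor remainder has size $H^{1+p}$.
Differentiating its interpolant costs at most $h^{-q}$.
Outside a layer of volume $O(h/H)$, subtracting a constant gains a factor $h/H$.

\end{document}
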